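\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Fundamental Limits of Influence Maximization\\ with Random Walk Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a bandit problem on an unknown absorbing Markov chain with $K$ transient nodes. The agent chooses where a random walk starts, watches it, and is paid the number of distinct nodes it reaches. We show that the minimax regret over $T$ epochs is $\Tt(\min\{\mu T,\sqrt{\mu KT}\})$, where $\mu$ is the largest expected reward. An agent that sees only its rewards suffers $\Omega(\mu\sqrt{KT})$ at long horizons. Trajectories therefore make the problem polynomially easier in the minimax sense, in contrast to the known result for walks of constant length. For $k$ starting nodes we obtain the tight rate $\Tt(\sqrt{k\mu KT})$ when $K\ge 22k\mu$ and $T\ge k\mu K$. We also determine the minimax regret when the reward is the hitting time.
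\end{abstract}

\section{Introduction}

In a Multi-Armed Bandit (MAB) problem, information is bought one pull at a time, so it is natural to ask what is gained when one pull says something about many arms. \citet{wang2020} raised this question for arms that are the nodes of an unknown graph. A pull starts a random walk, which the agent observes until it is absorbed. Their motivation was influence maximization \citep{kempe2003}, the search for seeds from which a diffusion reaches the most nodes. They proved a lower bound of order $\sqrt{KT}$ for $K$ nodes and $T$ epochs, and concluded that trajectories do not make the problem easier in the minimax sense.

That bound concerns walks of constant expected length, for which no seed is influential. In this paper, we put no restriction on the walks and pay the agent the number of distinct nodes reached. The answer is then the opposite. If the best seed reaches $\mu$ nodes on average, the minimax regret at long horizons is
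\[
\Tt\big(\mu\sqrt{KT}\big)\ \text{ from rewards alone},\qquad \Tt\big(\sqrt{\mu KT}\big)\ \text{ from trajectories}.
\]
When the best seed reaches a constant fraction of the graph, the second rate is $K\sqrt T$. This is the regret of a \emph{two}-armed bandit with rewards in $[0,K]$.

The gain holds on every directed graph, including those in which most nodes have no incoming edge and so never receive a side observation. To see where it comes from, try to build a hard instance. Let each of $K/2$ nodes either be absorbed at once or enter a common long path, with probability close to $1/2$. A trajectory is then only a coin toss, and these nodes form a standard MAB. But the first node of the path is about twice as good as any of them. The obstruction is general. A walk earns at most one unit per step and cannot move to a node better than the best one, so a walk from a near-optimal seed has no room for a large early gamble. Its outcome can only be decided after it has visited many nodes, and each of those nodes then yields a sample.

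Our contributions are the following.
\begin{enumerate}
\item We prove lower bounds for trajectory feedback with any number $k$ of seeds, and for reward feedback with one seed (Theorem~\ref{thm:lower}). We also turn the observation above into a variance inequality (Lemma~\ref{lem:var}).
\item We give an algorithm that needs no knowledge of the graph (Theorem~\ref{thm:upper}). Whenever the lower bound applies, the algorithm matches it up to logarithmic factors at every horizon if $k$ is constant, and for $T\ge k\mu K$ in general.
\item For the hitting time reward of \citet{wang2020}, we show that the minimax regret is $\Tt(\min\{mT,\sqrt{mgKT}\})$ when expected hitting times are at most $m$, expected visits to any one node are at most $g$, and $3\le m/g\le K$ (Theorem~\ref{thm:hit}). Thus long walks fail to help only when their length comes from repeated visits.
\end{enumerate}

\subsection{Related Works}

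The closest work is that of \citet{wang2020}, whose algorithms extract one reward sample for each node on a trajectory. This is a form of side observation \citep{mannor2011,caron2012,cohen2016}. Bounds based on side observations give no improvement in order when a constant fraction of the arms are seen only by playing them.

Online influence maximization has mostly been studied for branching diffusions, through combinatorial bandits with triggered arms \citep{chen2016,wen2017}. In the model of \citet{carpentier2016}, a seed influences nodes independently, so the variance of a reward is already at most its mean, and seeing the influenced nodes does not change the minimax rate. \citet{liu2021} maximize the weight of the distinct nodes visited by several random walks. They allocate steps among walkers with fixed starting distributions and estimate each walker's visiting probabilities separately. \citet{liu2024} allow triggered arms to be transition laws and recover the minimax rate of episodic reinforcement learning. On a layered graph with $K$ nodes and depth $\mu$, that rate corresponds to $\mu\sqrt{KT}$.

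In policy evaluation, pooling transitions across trajectories can greatly reduce variance on favorable chains \citep{cheikhi2023}. \citet{mou2024} obtain finite-sample bounds by comparing with an estimator that pools only at well-visited states, as our estimator does. What we add is that pooling helps on \emph{every} chain, provided the starting nodes are near-optimal.

Several of our tools are classical. They are particle splitting \citep{kahn1951}, geometrically growing sample sizes across levels \citep{giles2008}, the synthesis of trajectories from recorded pieces \citep{fonteneau2010,mandel2016}, phased elimination \citep{auer2010}, subsampling of arms \citep{berry1997}, and the change of measure argument of \citet{auer2002}.

\section{Problem Setting}

The graph has transient nodes $[K]=\{1,\dots,K\}$, with $K\ge2$, and one absorbing node. The transition matrix $M$ among the transient nodes is fixed and unknown. We assume only that every walk is absorbed with probability one.

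The \emph{range} $R$ of a walk $X_0,X_1,\dots$ is the set of transient nodes it visits, including $X_0$. Let $\mu_v$ be the expectation of $|R|$ when $X_0=v$, and let $\mu=\max_v\mu_v\in[1,K]$. We write $\G(K,m)$ for the class of graphs with $\mu\le m$.

Fix $1\le k\le K$. In epoch $t=1,\dots,T$, the agent chooses a set $S_t\subseteq[K]$ of at most $k$ seeds. An independent walk starts from each seed. The agent observes all the trajectories and earns the size of the union of their ranges. Let $F(S)$ be the expected reward of $S$, and let $F^*=\max_{|S|\le k}F(S)\le\min\{k\mu,K\}$. The \emph{gap} of $S$ is $F^*-F(S)$, and
\[
\Reg(T)=\E\sum_{t=1}^T\big(F^*-F(S_t)\big).
\]
We define $F(U)$ in the same way for a list $U$ of seeds with repetitions. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The symbols $\Ot$ and $\Tt$ hide fixed powers of $\log(2KT)$.

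\section{Information Theoretical Properties}

\subsection{Limits of the Reduction to Standard MAB}

Let $k=1$. The size of a range has exponential tails at scale $\mu$ (Lemma~\ref{lem:warm}), so a standard MAB algorithm that knows this scale has regret $\Ot(\mu\sqrt{KT})$. One can also credit each visited node with the range of the rest of the walk. \citet{wang2020} ask whether keeping only such per-node samples loses too much. We first bound what can be achieved with and without trajectories.

\begin{theorem}\label{thm:lower}
Let $m\ge3$ and $K\ge22km$.
\begin{enumerate}
\item[(a)] For every policy there is an acyclic graph in $\G(K,m)$ on which
\[
\Reg(T)\ge c\min\big\{kmT,\ \sqrt{kmKT}\big\}.
\]
\item[(b)] Let $k=1$. For every policy that observes only its rewards, there is an acyclic graph in $\G(K,m)$ on which
\[
\Reg(T)\ge c\min\big\{mT,\ (m^2KT^2)^{1/3},\ m\sqrt{KT}\big\}.
\]
The minimum equals $m\sqrt{KT}$ when $T\ge m^2K$.
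\end{enumerate}
For $k=1$ and $K\ge66$, both bounds hold for all $3\le m\le K$.
\end{theorem}

\begin{proof}
The last claim follows by applying the bounds with $\min\{m,K/22\}$ in place of $m$.

\textbf{Step 1: the instances.} Let $h=\lfloor m/3\rfloor$, $s\in\{1,\dots,h\}$, $\theta=s/(4h)$ and $\epsilon\in(0,1/4]$. Put $d=\lfloor K/(2ks)\rfloor\ge33$. The graph has $k$ disjoint components, each made of directed paths. There are $d$ \emph{entry paths} of $s$ nodes, two \emph{middle paths} $P_+,P_-$ of $h$ nodes, and one \emph{tail} of $h$ nodes.

From the end of an entry path, the walk enters $P_+$ or $P_-$ with equal probability. The exception is one \emph{special} entry path per component, which leads to $P_+$ with probability $\frac12+\epsilon$. From the end of $P_\pm$, the walk enters the tail with probability $\frac12\pm\theta$ and is otherwise absorbed. The tail ends in absorption. A component has $ds+3h\le K/k$ nodes, and leftover nodes lead directly to absorption. Every range has size at most $3h\le m$.

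Put $a=s+3h/2$. A single seed earns at most $a$ in expectation unless it lies on a special path. There it earns at most $a+2h\theta\epsilon=a+s\epsilon/2$, with equality at the first node. Any $j\ge2$ seeds in one component earn at most $js+3h\le ja$ together. Hence the gap of $S$ is at least $s\epsilon/2$ times the number of special paths that contain no seed.

\textbf{Step 2: change of measure.} Choose the special paths independently and uniformly. Call a component \emph{open} in epoch $t$ if it receives at most $4T$ seeds in epochs $1,\dots,t$. At most $k/4$ components ever close.

Fix a component and the special paths of the others. Let $\Pr_j$ be the law when its $j$-th entry path is special, and $\Pr_0$ the law when none is. Let $Z_j$ count the seeds placed on path $j$ in open epochs. Let $Z_j'\le\min\{Z_j,T\}$ count the open epochs with at least one such seed. Then $\sum_jZ_j\le4T$.

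Stop the history when the component closes, before the feedback of that epoch. Suppose each seed on path $j$ contributes at most $\kappa$ to the KL-divergence from $\Pr_0$ to $\Pr_j$. By the chain rule, the stopped histories have divergence at most $\kappa\,\E_0Z_j$. Pinsker's and Jensen's inequalities give
\[
\frac1d\sum_{j=1}^d\E_jZ_j'\le\frac{4T}{d}+T\sqrt{\frac{2\kappa T}{d}}\le\frac T4\qquad\text{if }\kappa\le\frac{d}{128T}.
\]
In that case the regret, averaged over the instances, is at least
\begin{equation}\label{eq:lower}
\frac{s\epsilon}{2}\Big(kT-\frac{kT}{4}-\frac{kT}{4}\Big)=\frac{ks\epsilon T}{4}.
\end{equation}

\textbf{Step 3: parameters.} The divergence from Bernoulli$(\frac12)$ to Bernoulli$(\frac12+x)$ is at most $4x^2$ for $|x|\le\frac14$. With trajectories we may thus take $\kappa=4\epsilon^2$. Setting $s=h$ and $\epsilon=\min\{\frac14,\sqrt{d/(512T)}\}$ in \eqref{eq:lower} proves (a).

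In (b), the reward of a seed on an entry path reveals only whether the walk entered the tail. This has probability $\frac12$, or $\frac12+2\theta\epsilon$ on the special path, so we may take $\kappa=(s\epsilon/h)^2$. With $\epsilon=\min\{\frac14,\frac hs\sqrt{d/(128T)}\}$, the bound \eqref{eq:lower} is at least $c\min\{sT,h\sqrt{KT/s}\}$. Take $s=\lfloor(h^2K/T)^{1/3}\rfloor$, clipped to $[1,h]$.
\end{proof}

\begin{remark}
For $T\ge m^2K$, part (b) uses $s=1$, so the entry nodes have no incoming edges. The samples extracted for such a node are just its own rewards. All other nodes have the same reward law in every instance, so the bound persists if these laws are revealed to the agent. To do better, an algorithm must use the data of one node to evaluate another.
\end{remark}

\subsection{A Maximum Principle}

Every node that a walk passes could have been a seed. We draw two consequences. The first is that a random subset of the nodes contains a good seed set.

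\begin{proposition}\label{prop:sub}
Let $U$ be a list of at most $k$ nodes, possibly with repetitions. Then $F(U)\le F^*$. Moreover, let $A$ contain each node independently with probability $p$, and let $x>0$. With probability at least $1-2^ke^{-x}$, some $S\subseteq A$ with $|S|\le k$ has $F(S)\ge F(U)-2x/p$.
\end{proposition}

\begin{proof}
Run the walks from $U$ one after another. Pause each one when it is first at a node of $A$ where no earlier walk was paused. Let $J$ be the number of distinct nodes outside $A$ that are visited before the pauses or absorptions. The paused walks continue as independent walks from distinct nodes of $A$. Therefore
\[
F(U)\le\E[J\mid A]+\max_{S\subseteq A,\ |S|\le k}F(S).
\]
For $p=1$ we have $J=0$, which proves the first claim. In general, reveal whether a node is in $A$ when it is first visited. Then $J$ is dominated by the number of failures before the $k$-th success in independent trials of success probability $p$, so $\E e^{pJ/2}\le2^k$. Jensen's inequality gives $\E e^{p\E[J\mid A]/2}\le2^k$, and Markov's inequality finishes the proof.
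\end{proof}

The second consequence bounds variances. Fix an integer $B\ge1$. Say that a walk \emph{finishes} at the first time $\zeta$ at which it is absorbed or steps onto a $(B+1)$-th distinct node. Its \emph{cut range} is $\bar R=\{X_t:t<\zeta\}$, so $|\bar R|\le B$. For a seed set $S$ and $i\in S$, let $\bar R_i$ be the cut range of the walk from $i$, and put
\[
q_{iu}=\Pr(u\in\bar R_i),\qquad y_u=\sum_{i\in S}q_{iu},\qquad f(q)=\sum_{u}\Big(1-\prod_{i\in S}(1-q_{iu})\Big).
\]
Thus $f(q)=\E|\bigcup_i\bar R_i|$. The gradient of $f$ at $q$ has entries $w_{iu}=\prod_{j\ne i}(1-q_{ju})$. We write $W_i=\sum_{u\in\bar R_i}w_{iu}\in[0,B]$ for the marginal contribution of walk $i$.

\begin{lemma}\label{lem:var}
Let $|S|\le k$ and $H\subseteq[K]$. Let $\tau_i$ be the first time at which walk $i$ finishes or is in $H$. Let $U_i$ be the conditional expectation of $W_i$ given walk $i$ up to time $\tau_i$. Then
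\[
\sum_{i\in S}\Var(U_i)\le4B\Big(F^*-f(q)+\sum_{u\notin H}\min\{1,2y_u\}\Big).
\]
\end{lemma}

\begin{proof}
Let $V$ be the left side. We bias the walks toward good beginnings and compare the result with $F^*$. Put $\xi_i=(U_i-\E U_i)/(2B)\in[-\frac12,\frac12]$. Reweight the law of walk $i$ by the density $1+\xi_i$, keeping the walks independent. This changes $q$ into $q+\delta$, where $\delta_{iu}=\E[\xi_i\I\{u\in\bar R_i\}]$ and $|\delta_{iu}|\le q_{iu}/2$.

The density is determined at time $\tau_i$. Hence the reweighted walks continue from these times as independent ordinary walks. By Proposition~\ref{prop:sub}, the continuations cover at most $F^*$ nodes in conditional expectation. Nodes visited before $\tau_i$ lie in $\bar R_i\setminus H$. Thus
\begin{equation}\label{eq:tilt}
f(q+\delta)\le F^*+\sum_{u\notin H}\min\{1,2y_u\}.
\end{equation}

Next, expand $f$ at $q$. The linear term is $\sum_i\E[\xi_iW_i]=V/(2B)$. The only nonzero second derivatives are those in $q_{iu}$ and $q_{ju}$ with $i\ne j$. On the segment from $q$ to $q+\delta$, their absolute values are at most $\prod_{l\ne i,j}(1-q_{lu}/2)\le e^{1-y_u/2}$. By the Cauchy--Schwarz inequality,
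\[
\Big(\sum_i|\delta_{iu}|\Big)^2\le y_u\sum_i\E\big[\xi_i^2\,\I\{u\in\bar R_i\}\big].
\]
Since $ye^{1-y/2}\le2$ and $|\bar R_i|\le B$, the Taylor remainder is at most $B\sum_i\E\xi_i^2=V/(4B)$ in absolute value. So $f(q+\delta)\ge f(q)+V/(4B)$. Combine this with \eqref{eq:tilt}.
\end{proof}

\section{Algorithms for Influence Maximization with Random Walk Feedback}\label{sec:alg}

Take $H$ to be the set of well-sampled nodes. Lemma~\ref{lem:var} says that, for near-optimal seeds, the part of a walk before $H$ contributes little variance unless it contains many nodes. A few samples of that part are then enough, provided we attach many continuations to each. We take those continuations from other recorded walks.

\subsection{Elimination Algorithm for the Influence Reward}

Let $\Lambda=\lceil40\log(2KT)\rceil$, $\Gamma=k\Lambda$ and $L=\lceil\log_2(kT)\rceil$. Let $C_1$ be a sufficiently large absolute constant. Algorithm~\ref{alg} maintains a family of \emph{active} seed sets and halts after $T$ epochs. Each phase has the following three steps.

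\paragraph{Explore.} A \emph{batch} plays one seed set for $n$ epochs. Let $N_u$ count the walks of the current Explore step whose cut range contains $u$. The \emph{novelty} of a walk is $\sum_{u\in\bar R}1/(n+N_u)$, with the counts taken at the start of its epoch. After a batch, for each of its seeds $i$, set $z_i$ to the average novelty of the $n$ walks from $i$. Set $\wh q_{iu}$ to the fraction of those walks whose cut range contains $u$. Earlier values are overwritten.

The step begins with \emph{opening batches}. If $\Delta<B$, then for each node that lies in an active set, play a batch of some active set containing it. If $\Delta\ge B$, split $A$ into $\lceil|A|/k\rceil$ sets of size at most $k$ and play a batch of each. After that, as long as some active $S$ has $\sum_{i\in S}z_i>\eta$, play a batch of $S$. From here on, $N_u$, $z_i$ and $\wh q_{iu}$ denote their final values.

\paragraph{Repeat.} For each $\ell=0,\dots,L$, play the whole sequence of seed sets of the Explore step $40$ more times. The walks obtained form \emph{pool $\ell$}.

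\paragraph{Estimate.} This step uses no epochs and is run separately for each active $S$, on the same pools. Put $\wh y_u=\sum_{i\in S}\wh q_{iu}$ and
\[
H_\ell=\{u:N_u\ge2^\ell n(1+\wh y_u)\},\qquad \ell=1,\dots,L+1.
\]
These sets decrease in $\ell$, and $H_{L+1}=\emptyset$ because $N_u\le kT$. We build simulated walks, called \emph{particles}, in levels.

At level $0$, each seed $i$ has $n$ particles. Each copies a different walk launched from $i$ in pool $0$, until it finishes or is in $H_1$.

At level $\ell=1,\dots,L$, replace every particle by two copies with the same history. A copy that is unfinished and outside $H_{\ell+1}$ \emph{waits} at its current node, which lies in $H_\ell$. Now read the walks of pool $\ell$ in order. Whenever a walk with no passenger is about to leave a node where particles wait, it takes the first of them as a passenger. The passenger copies the steps of the walk until the passenger finishes or enters $H_{\ell+1}$. The walk is then free to take another.

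If a particle is still waiting when its pool is exhausted, set $\wh F(S)=0$. Otherwise, let $\wt q_{iu}$ be the fraction of the $2^Ln$ final particles of seed $i$ whose cut range contains $u$, and set $\wh F(S)=f(\wt q)$.

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$, $k$, $T$.
\State \textbf{Warm up:} Play one uniformly random node per epoch until $tD\ge8K\Lambda$, where $t$ is the number of epochs played and $D$ is the largest range size seen. Set $B=24D\Lambda$.
\State Set $\Delta_*=\sqrt{kBK/T}$ if $T\ge BK$, and $\Delta_*=k\sqrt{BK/T}$ otherwise.
\State Put each node in $A$ independently with probability $p=\min\{1,4\Gamma/\Delta_*\}$.
\State Make all $S\subseteq A$ with $|S|\le k$ active. Set $\Delta=kB/2$.
\While{$\Delta\ge\Delta_*$}
\State Set $n=\lceil C_1\Lambda\Gamma\max\{1,B/\Delta\}\rceil$ and $\eta=\Delta^2/(C_1B\Gamma)$.
\State Run Explore, Repeat and Estimate.
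\State Deactivate every $S$ with $\wh F(S)<\max_{S'\text{ active}}\wh F(S')-2\Delta$. Halve $\Delta$.
\EndWhile
\State Play an active set in all remaining epochs.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every graph, and for all $k$ and $T$, Algorithm~\ref{alg} satisfies
\[
\Reg(T)=\Ot\Big(\sqrt{k\mu KT}+k\sqrt{\mu K\min\{T,\mu K\}}\Big).
\]
\end{theorem}

Regret never exceeds $k\mu T$. So, under the hypotheses of Theorem~\ref{thm:lower}, the minimax regret over $\G(K,m)$ is
\[
\Tt\big(\min\{kmT,\sqrt{kmKT}\}\big)
\]
whenever $k$ is constant or $T\ge kmK$. In the remaining cases the two bounds differ by a factor $\Ot(\sqrt k)$. For constant $k$, the running time is polynomial in $K$, $T$ and the total length of the observed walks.

\subsubsection{Analysis of Algorithm~\ref{alg}}

Below, \emph{with high probability} means outside an event of probability at most $C(KT)^{-10}$. Statements about a phase are conditional on the history before it. If the horizon ends during the warm-up or a Repeat step, we imagine that step completed. The first two lemmas are proved in Appendix~\ref{app:details}.

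\begin{lemma}\label{lem:warm}
From any starting node, $\Pr(|R|>6\mu\Lambda)\le e^{-\Lambda}$. With high probability, the warm-up lasts at most $33K\Lambda/\mu$ epochs and returns $B\in[6\mu\Lambda,144\mu\Lambda^2]$.
\end{lemma}

\begin{lemma}\label{lem:explore}
An Explore step lasts at most $K\Lambda/\eta$ epochs after its opening batches. With high probability, if it is completed, then:
\begin{enumerate}
\item[(i)] every active $S$ has $y_u\le2\wh y_u+1$ for all $u$;
\item[(ii)] every active $S$ has $\sum_u(2y_u+\wh y_u)/(n+N_u)\le5\eta+4\Gamma B/n^2$;
\item[(iii)] every node $u$ with $N_u\ge2n$ is visited by more than $4N_u$ walks of each pool.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:acc}
Suppose that $B\ge6\mu\Lambda$ and that all active sets have gap at most $10\Delta$. With high probability, if the phase is completed, then $|\wh F(S)-F(S)|\le\Delta$ for all active $S$.
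\end{lemma}

\begin{proof}
Condition on an Explore step that satisfies (i) and (ii), and fix an active $S$. The sets $H_\ell$ and the starting nodes of all pool walks are now fixed. We show that the probability that (iii) holds and the estimate fails is at most $(2K+4)e^{-\Gamma}$. A union bound over at most $(K+1)^k\le e^{\Gamma/2}$ sets then proves the lemma. In this proof, $C$ does not depend on $C_1$.

\textbf{Step 1: the particles are independent trees.} Consider an ideal process in which each waiting particle receives its own independent continuation. Generate pool $\ell$ step by step, using the passenger's continuation while the walk carries one and fresh randomness otherwise. The choice of a passenger does not depend on its continuation. So every step has the correct transition law given the past, and the pool has its true distribution. Under this coupling, the algorithm reproduces the ideal process unless a particle is left waiting.

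From now on $\wt q$ refers to the ideal process. Each level-$0$ particle is the root of a binary tree, and these $n|S|$ trees are independent. For a tree of seed $i$, let $Y_i\in[0,1]^K$ be the average, over its leaves, of the indicator vector of the cut range. Then $\E Y_i=q_i$ and $\|Y_i\|_1\le B$. The vector $\wt q_i$ is the mean of $n$ independent copies of $Y_i$.

\textbf{Step 2: no particle is left waiting.} Put $\wt y_u=\sum_i\wt q_{iu}$. By the Chernoff bound \eqref{eq:chernoff} and $n\ge2\Gamma$, with probability at least $1-2Ke^{-\Gamma}$,
\begin{equation}\label{eq:load}
\wt y_u\le2y_u+1\quad\text{and}\quad y_u\le2\wt y_u+1\qquad\text{for all }u.
\end{equation}
Suppose a particle is left waiting at level $\ell$, at a node $u\in H_\ell$. Then every walk of pool $\ell$ that visits $u$ leaves it with a passenger, and different walks have different passengers. By (iii), more than $4N_u$ particles of level $\ell$ have $u$ in their cut range. The descendants of each contribute $1/(2^\ell n)$ to $\wt y_u$. Hence $\wt y_u>4(1+\wh y_u)$. But \eqref{eq:load} and (i) give $\wt y_u\le4\wh y_u+3$, a contradiction.

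\textbf{Step 3: the linear term.} Let $U_{i,\ell}$ be the variable $U_i$ of Lemma~\ref{lem:var} for $H=H_\ell$, and let $U_{i,0}=\E W_i$. This is a martingale in $\ell$ that ends at $U_{i,L+1}=W_i$. The difference $\langle w_i,Y_i\rangle-\E W_i$ is a sum of increments of this martingale, one for each particle of the tree. Level $\ell$ has $2^\ell$ increments, each of weight $2^{-\ell}$. Given the earlier levels, they are independent and centered. Thus
\[
\Var\langle w_i,Y_i\rangle=\sum_{\ell=0}^L2^{-\ell}\,\E(U_{i,\ell+1}-U_{i,\ell})^2\le\sum_{\ell=0}^L2^{-\ell}\Var(U_{i,\ell+1}).
\]
If $u\notin H_{\ell+1}$, then $n+N_u<3\cdot2^\ell n(1+\wh y_u)$. Summing a geometric series gives
\begin{equation}\label{eq:levels}
\sum_{\ell:\ u\notin H_{\ell+1}}2^{-\ell}\le\frac{6n(1+\wh y_u)}{n+N_u}.
\end{equation}
By Lemma~\ref{lem:warm}, $0\le F(S)-f(q)\le kKe^{-\Lambda}$. Since $\Delta\ge T^{-1/2}$, we have $k^2Ke^{-\Lambda}\le\Delta/4$, and in particular $F^*-f(q)\le11\Delta$. Also $\min\{1,2y_u\}(1+\wh y_u)\le2y_u+\wh y_u$. So Lemma~\ref{lem:var}, \eqref{eq:levels} and (ii) give
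\begin{equation}\label{eq:variance}
\Var\Big(\sum_i\langle w_i,\wt q_i\rangle\Big)\le\frac{4B}{n}\Big(22\Delta+6n\Big(5\eta+\frac{4\Gamma B}{n^2}\Big)\Big)\le\frac{C\Delta^2}{C_1\Gamma}.
\end{equation}
Each tree contributes between $0$ and $B/n\le\Delta/(C_1\Gamma)$ to this sum. By Bernstein's inequality, with probability at least $1-2e^{-\Gamma}$,
\[
\Big|\sum_i\langle w_i,\wt q_i-q_i\rangle\Big|\le C\Delta/\sqrt{C_1}.
\]

\textbf{Step 4: the remainder.} For $k=1$, the function $f$ is linear. In general, Lemma~\ref{lem:rem} in Appendix~\ref{app:details} shows that on \eqref{eq:load}, outside an event of probability $2e^{-\Gamma}$,
\[
\Big|f(\wt q)-f(q)-\sum_i\langle w_i,\wt q_i-q_i\rangle\Big|\le\frac{CB\Lambda\Gamma}{n}+k^2Ke^{-\Lambda}\le\frac{C\Delta}{C_1}+\frac\Delta4.
\]
Altogether, $|\wh F(S)-F(S)|\le C\Delta/\sqrt{C_1}+\Delta/2\le\Delta$ when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
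There are at most $\Lambda$ phases and the regret is at most $KT$, so the exceptional events contribute at most a constant. By Lemma~\ref{lem:warm}, the warm-up costs at most $\min\{33kK\Lambda,k\mu T\}$, which is within the second term of the claimed bound.

Let $S^\circ$ be the best seed set contained in $A$. Its gap is zero if $p=1$. Otherwise, Proposition~\ref{prop:sub} with $x=2\Gamma$ shows that its gap is at most $\Delta_*$ with high probability. We claim that $S^\circ$ stays active and that all active sets have gap at most $10\Delta$. This holds initially, since $F^*\le kB=2\Delta$. If it holds at the start of a phase, then Lemma~\ref{lem:acc} shows that $S^\circ$ survives and that every survivor has gap at most $\Delta_*+4\Delta\le5\Delta$. Halving $\Delta$ restores the claim. In particular, the last line of the algorithm costs at most $10\Delta_*T$.

Consider one phase. Its opening batches cost at most $10\Delta n|A|$ if $\Delta<B$, and at most $n(B|A|+K)$ otherwise. Both are $\Ot(kB|A|+kK)$. By Lemma~\ref{lem:explore}, the rest of Explore costs at most $10\Delta K\Lambda/\eta=\Ot(kBK/\Delta)$. Repeat multiplies these costs by $\mathcal O(\Lambda)$. Given $B$, the mean of $|A|$ is $pK$. If any phase is run, then $\Delta_*\le kB$, so $pB\ge1$. The expected regret after the warm-up is therefore
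\[
\Ot\Big(T\Delta_*+\frac{kBK}{\Delta_*}+kBKp\Big).
\]
For $T\ge BK$, we use $p\le1$ and obtain $\Ot(\sqrt{kBKT}+kBK)$. For $T<BK$, we use $p\le4\Gamma/\Delta_*$ and obtain $\Ot(k\sqrt{BKT})$. Both are bounded by the claimed expression with $B$ in place of $\mu$, and $B\le144\mu\Lambda^2$.
\end{proof}

\subsection{Elimination Algorithm for the Hitting Time Reward}

We now turn to the stochastic model of \citet{wang2020}. There is one seed. Each edge has a fixed unknown length in $[0,1]$, which is observed when the edge is traversed. The reward is the \emph{hitting time}, that is, the total length of the walk. For $m\ge g\ge1$, let $\mathcal H(K,m,g)$ be the class of graphs in which every expected hitting time is at most $m$ and $\sum_{t\ge0}(M^t)_{uu}\le g$ for all $u$. This sum is the expected number of visits to $u$ by a walk from $u$.

\begin{theorem}\label{thm:hit}
Given $m$ and $g$, a variant of Algorithm~\ref{alg} has regret at most $C\sqrt{mgKT}\,\log^C(2mKT)$ on $\mathcal H(K,m,g)$.

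Conversely, let $K\ge66$ and $3\le m/g\le K$. Every policy has regret at least $c\min\{mT,\sqrt{mgKT}\}$ on some graph of the class. If $T\ge(m/g)^2K$, every policy that observes only its rewards has regret at least $cm\sqrt{KT}$ on some graph of the class. These graphs have unit lengths, and their transition matrices have spectral radius $1-1/g$.
\end{theorem}

The proof is in Appendix~\ref{app:hit}. The assumption $\|M\|_\infty\le\rho$ of \citet{wang2020} corresponds to $m=g=1/(1-\rho)$, where the gain $\sqrt{m/g}$ disappears. Suppose instead that only the spectral radius of $M$ is at most a constant $\rho<1$. Then $(M^t)_{uu}\le\rho^t$, so we may take $g=1/(1-\rho)$ and $m=gK$. Over this class, the minimax regret is $\Tt(K\sqrt T)$ with trajectories. From rewards alone it is $\Omega(K^{3/2}\sqrt T)$ for $T\ge K^3$.

\section{Conclusion}

When a random walk can reach $\mu$ nodes, observing its trajectory divides the long-horizon minimax regret by about $\sqrt\mu$. The gain needs no connectivity, reversibility or mixing, only the freedom to start at any node. Several cases remain open. For many seeds, our bounds differ by up to $\Ot(\sqrt k)$ when $T<k\mu K$, they need not match when $k\mu$ is much larger than $K$, and the algorithm enumerates seed sets. We have not optimized the logarithmic factors, and we have not treated adversarial edge lengths.

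\appendix

\section{Proof Details for Section~\ref{sec:alg}}\label{app:details}

\subsection{Concentration Inequalities}

We use three standard inequalities. In each of them, $x>0$.

\emph{Chernoff.} Let $Z_1,Z_2,\dots\in[0,1]$ be adapted, with conditional means $a_1,a_2,\dots$. With probability at least $1-2e^{-x}$, for all $t$ simultaneously,
\begin{equation}\label{eq:chernoff}
\sum_{s\le t}Z_s\le2\sum_{s\le t}a_s+2x\qquad\text{and}\qquad\sum_{s\le t}a_s\le2\sum_{s\le t}Z_s+2x.
\end{equation}
This is the maximal inequality for the supermartingales $\exp\sum_s(Z_s-2a_s)$ and $\exp\sum_s(a_s/2-Z_s)$.

\emph{Bernstein.} Consider a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance $v$. With probability at least $1-2e^{-x}$, its absolute value is at most $\sqrt{2vx}+bx$.

\emph{Talagrand--Bousquet} \citep{bousquet2002}. Let $\Sigma$ be a sum of independent centered vectors, each of Euclidean norm at most $b$. Suppose $\Var\langle a,\Sigma\rangle\le v$ for every unit vector $a$. With probability at least $1-e^{-x}$, we have $\|\Sigma\|\le\E\|\Sigma\|+\sqrt{2x(v+2b\,\E\|\Sigma\|)}+bx/3$, and hence
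\begin{equation}\label{eq:bousquet}
\|\Sigma\|^2\le C\big(\E\|\Sigma\|^2+vx+b^2x^2\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:warm}}

Let $b=\lceil2\mu\rceil\le3\mu$. Markov's inequality gives $\Pr(|R|>b)\le\frac12$ from every node. Restarting the walk at its $(jb+1)$-th distinct node gives $\Pr(|R|>(j+1)b)\le\frac12\Pr(|R|>jb)$. Thus $\Pr(|R|>6\mu\Lambda)\le2^{-2\Lambda}\le e^{-\Lambda}$.

Let $Q=\{v:\mu_v\ge\mu/2\}$. Restarting a walk from the best node when it first leaves $Q$ gives $\mu\le|Q|+\mu/2$. So $|Q|\ge\mu/2$. Next, $|R|^2\le2\sum_{j=1}^{|R|}(|R|-j+1)$. The $j$-th summand is at most the range size of the walk restarted at its $j$-th distinct node. Hence $\E|R|^2\le2\mu\mu_v$ for a walk from $v$. For $v\in Q$, the Paley--Zygmund inequality gives $\Pr(|R|\ge\mu_v/2)\ge\mu_v/(8\mu)\ge1/16$. Each epoch of the warm-up therefore has probability at least $\mu/(32K)$ of producing $|R|\ge\mu/4$.

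With high probability, the first $t_0=\lceil32K\Lambda/\mu\rceil$ such walks include one with $|R|\ge\mu/4$ and none with $|R|>6\mu\Lambda$. The warm-up then ends by epoch $t_0\le33K\Lambda/\mu$. If it ends at $t<t_0$, then $D\ge8K\Lambda/t\ge\mu/4$ as well. In both cases $\mu/4\le D\le6\mu\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:explore}}

An epoch increases $N_u$ by some $x\le k\le n$, and $\frac{x}{n+N_u}\le2\log\frac{n+N_u+x}{n+N_u}$. By telescoping, the novelties of all walks of the step sum to at most $2K\log(1+T)\le K\Lambda$. So all values ever assigned to the $z_i$ sum to at most $K\Lambda/n$. Each batch after the opening ones overwrites values whose sum exceeds $\eta$, and no value is overwritten twice. There are thus at most $K\Lambda/(n\eta)$ such batches.

For (i), apply \eqref{eq:chernoff} with $x=\Lambda$ to each of the at most $T$ batches, each seed and each node. This gives $q_{iu}\le2\wh q_{iu}+2\Lambda/n$. Sum over $i\in S$ and use $n\ge2\Gamma$.

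For (ii), note that the counts only increase. Hence $\sum_u\wh q_{iu}/(n+N_u)\le z_i$. For the same reason, the novelty of each walk from $i$ has conditional mean at least $\sum_uq_{iu}/(n+N_u)$. Novelties lie in $[0,B/n]$, so \eqref{eq:chernoff}, applied to each batch and seed, gives
\[
\sum_u\frac{q_{iu}}{n+N_u}\le2z_i+\frac{2\Lambda B}{n^2}.
\]
Sum over $i\in S$ and use the stopping condition $\sum_{i\in S}z_i\le\eta$.

For (iii), let $\bar N_u$ be the sum of $q_{iu}$ over the starting nodes $i$ of all walks of the step. By \eqref{eq:chernoff}, $N_u\le2\bar N_u+2\Lambda$. If $N_u\ge2n$, this gives $\bar N_u\ge N_u/4$. Given the Explore step, the expected number of walks of a pool that visit $u$ is at least $40\bar N_u\ge10N_u$. By \eqref{eq:chernoff} again, the actual number is at least $5N_u-\Lambda>4N_u$. \qed

\subsection{The Nonlinear Remainder}

\begin{lemma}\label{lem:rem}
In the ideal process of Lemma~\ref{lem:acc}, let $\delta=\wt q-q$. Outside an event of probability $2e^{-\Gamma}$, the inequalities \eqref{eq:load} imply
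\[
\Big|f(\wt q)-f(q)-\sum_i\langle w_i,\delta_i\rangle\Big|\le\frac{CB\Lambda\Gamma}{n}+k^2Ke^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $\phi_u(t)=\prod_i(1-q_{iu}-t\delta_{iu})$. The left side is at most $\sum_u\max_{t\in[0,1]}|\phi_u''(t)|$. Let $J\subseteq S$ contain each $i$ independently with probability $q_{iu}+t\delta_{iu}$. Then, summing over ordered pairs,
\[
\phi_u''(t)=\E_J\sum_{i\ne j}\delta_{iu}\delta_{ju}\,\I\{J\subseteq\{i,j\}\}.
\]

First suppose $y_u>4\Lambda$. Then \eqref{eq:load} gives $\min\{y_u,\wt y_u\}\ge\Lambda+2$. So each indicator has mean at most $e^{-\Lambda}$, and $|\phi_u''|\le k^2e^{-\Lambda}$.

For the other nodes, put $\sigma_u=\sum_i\delta_{iu}$. The inner sum equals $\sigma_u^2-\sum_i\delta_{iu}^2$ if $J=\emptyset$. It equals $2\delta_{iu}(\sigma_u-\delta_{iu})$ if $J=\{i\}$, equals $2\delta_{iu}\delta_{ju}$ if $J=\{i,j\}$, and vanishes otherwise. Hence $|\phi_u''|\le\sigma_u^2+3\sum_i\delta_{iu}^2$. It remains to bound $\|\sigma\|^2$ and $\|\delta\|^2$, where $\sigma$ is restricted to the nodes with $y_u\le4\Lambda$.

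Both vectors are sums of independent centered terms, one per tree, obtained from $(Y_i-q_i)/n$. Since $\|Y_i\|^2\le\|Y_i\|_1\le B$, each term has norm at most $2\sqrt B/n$, and both sums have expected squared norm at most $kB/n$. By the Cauchy--Schwarz inequality, $\E\langle a,Y_i\rangle^2\le B\sum_ua_u^2q_{iu}$ for every $a$. So in \eqref{eq:bousquet} we may take $v=4B\Lambda/n$ for $\sigma$ and $v=B/n$ for $\delta$. With $x=\Gamma\le n$, both squared norms are at most $CB\Lambda\Gamma/n$.
\end{proof}

\section{Proof Details of Theorem~\ref{thm:hit}}\label{app:hit}

\textbf{Lower bounds.} Take the graphs of Theorem~\ref{thm:lower} with $k=1$ and with $m/g$ in place of $m$. Let the walk stay at its node with probability $1-1/g$ and otherwise move as before. Give all edges length one. The original graphs are acyclic, so the new graphs have spectral radius $1-1/g$, lie in $\mathcal H(K,m,g)$, and have expected hitting times $g\mu_v$. The holding times are independent geometric variables with a known law. So the new trajectory can be simulated from the old one, and the new reward from the old reward. Both lower bounds are therefore multiplied by $g$.

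\medskip\noindent
\textbf{The algorithm.} Set $k=1$, $\Lambda=\Gamma=\lceil40\log(2mKT)\rceil$ and $B=6m\Lambda+1$, and omit the warm-up. Set $\Delta_*=\sqrt{gBK/T}$ and $p=\min\{1,4g\Lambda/\Delta_*\}$. A walk now finishes at the first time $\zeta$ at which it is absorbed or its accumulated length exceeds $B-1$. As before, $\bar R=\{X_t:t<\zeta\}$.

Let $\lambda_u$ be the total length of the steps taken from $u$ at times $t<\zeta$, and let $W=\sum_u\lambda_u\le B$. The novelty of a walk is now $\sum_u\lambda_u/(n+N_u)\in[0,B/n]$. The estimate $\wh F$ is the average of $W$ over the final particles. Everything else is unchanged, with $F$ denoting the expected hitting time.

\medskip\noindent
\textbf{Analysis.} The proof of Theorem~\ref{thm:upper} changes in four places. All exceptional events now have probability at most $C(mKT)^{-10}$.

\emph{Truncation.} From any node, the hitting time exceeds $2m$ with probability at most $\frac12$, and one step adds at most $1\le m$. By restarting, it exceeds $3mj$ with probability at most $2^{-j}$. So $0\le F-\E W\le me^{-\Lambda}\le\Delta/4$.

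\emph{Subsampling.} Given that a node is visited, the expected length collected there is at most $g$. In the proof of Proposition~\ref{prop:sub}, the expected length before the pause is thus at most $g\,\E[J\mid A]$. So, with high probability, the best choice in $A$ has gap at most $\Delta_*$.

\emph{Exploration.} A walk visits a given node more than $j$ times with probability at most $(1-1/g)^j$. So, with high probability, every observed walk has $\lambda_u\le2g\Lambda\,\I\{u\in\bar R\}$ for all $u$. The total novelty is then at most $2gK\Lambda^2$, and Explore lasts at most $2gK\Lambda^2/\eta$ epochs after its opening batches. Parts (i) and (iii) of Lemma~\ref{lem:explore} are unchanged. The proof of (ii) gives
\begin{equation}\label{eq:hitnov}
\sum_u\frac{\E\lambda_u}{n+N_u}\le2\eta+\frac{2\Lambda B}{n^2}\qquad\text{for every active seed.}
\end{equation}

\emph{Variance.} Define $U$ from $W$ as in Lemma~\ref{lem:var}, and reweight the walk by $1+(U-\E U)/(2B)\le2$. The mean of $W$ becomes $\E W+\Var(U)/(2B)$. Splitting the walk at $\tau$ shows that this is at most $F^*+2\sum_{u\notin H}\E\lambda_u$. Hence
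\[
\Var(U)\le2B\Big(F^*-\E W+2\sum_{u\notin H}\E\lambda_u\Big).
\]
Since $\wh y_u\le1$, this inequality, \eqref{eq:levels} and \eqref{eq:hitnov} bound the variance of the ideal estimate by $C\Delta^2/(C_1\Gamma)$, as in \eqref{eq:variance}. The coupling and Step 2 of Lemma~\ref{lem:acc} do not use the bound on $|\bar R|$, so they apply as written. Each tree contributes at most $B/n$, and the estimate is linear, so Bernstein's inequality gives the conclusion of Lemma~\ref{lem:acc}.

Every phase has $\Delta<B$. Its opening batches cost $\Ot(B|A|)$ and its other batches cost $\Ot(gBK/\Delta)$, where the logarithms now include $m$. The total regret is
\[
\Ot\big(T\Delta_*+gBK/\Delta_*+BKp\big)=\Ot\big(\sqrt{mgKT}\big).
\]
This completes the proof. \qed

\end{document}
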